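# A Short Consistency Proof for Learning Deterministic Markov Chains from Geometrically Stopped Runs

Claude

*Autonomous unpublished manuscript*

Abstract—**Model checking a learned model is informative only if learning recovers the observed system. Mao et al. (QEST 2011) gave such a guarantee for their algorithm AALERGIA. From independent runs of a finite deterministic labeled Markov chain, it almost surely identifies the structure of the chain up to bisimulation, and the probabilities of all linear temporal logic (LTL) properties converge. We give a short, self-contained proof of both statements for geometrically distributed observation lengths. It covers every test parameter $\alpha>0$, where the original requires $\alpha>1$. Identification follows from one fourth-moment estimate and one loop invariant, and the step to LTL uses no $\omega$-automata. The original statements allow arbitrary unbounded lengths. We show that this has to be corrected: for independent, identically distributed, unbounded lengths, the identification theorem is false unless their distribution is geometric.**

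## I. Introduction

Probabilistic model checking starts from a model, and for a black-box component there may be nothing to start from except recorded runs. State-merging algorithms turn such records into a Markov chain. They arrange the runs in a prefix tree and identify nodes whose continuations look statistically alike. For properties with an unbounded time horizon a good numerical fit is not enough, since one spurious transition can change a probability from zero to one. The transition graph has to be right.

The method goes back to the ALERGIA algorithm of Carrasco and Oncina [2]. Identification with probability one was studied by de la Higuera and Thollard [5], and Sen et al. [11] brought state merging to verification. The work closest to ours is that of Mao et al. [8], who introduced the variant AALERGIA. Their main result, Theorem 1 of [8], says that the output almost surely has the correct structure for all large samples. Their Theorem 2 deduces the convergence of LTL probabilities. Later papers extend the approach to reactive and timed systems [9], [10].

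The proof in [8] imports a uniform deviation bound of Angluin [1], extends it to pairs of samples of random size, and then follows the algorithm through a sequence of events, one for each iteration. We replace this by a single estimate on prefix counts, proved in a few lines. The rest of the identification argument is deterministic. It works for every $\alpha>0$ and every order of processing the states. It also describes the output exactly, so that the transition probabilities converge by the ordinary law of large numbers.

We assume geometric observation lengths. This is the case that [8] singles out and uses in all its experiments, although its theorems are worded for any unbounded lengths. Under that wording both theorems are false. Proposition 1 shows that, among unbounded i.i.d. lengths, we cover every distribution for which the identification theorem is true.

Section II fixes notation and Section III specifies the algorithm. Section IV states the results. Appendix A compares the argument with earlier ones, and Appendix B contains the proofs.

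## II. Preliminaries

### A. Strings

Let $\Sigma$ be a finite alphabet, with finite strings $\Sigma^*$, infinite strings $\Sigma^\omega$ and empty string $e$. For real functions $D,D'$ on $\Sigma^*$, put $d_\infty(D,D')=\sup_w|D(w)-D'(w)|$.

### B. Markov System Models

A *deterministic labeled Markov chain (DLMC)* $M$ is a finite Markov chain with a start state and a label from $\Sigma$ on each state, in which every state $q$ has at most one successor labeled $\sigma$, for each $\sigma\in\Sigma$. We call it the *$\sigma$-successor* $q\sigma$. Only transitions of positive probability count as transitions. The *structure* $\hat M$ is the labeled transition graph with its start state, taken up to isomorphism.

A string *leads to* $q$ if it lists the labels on a path from the start state to $q$, both ends included. The strings that lead to some state form the set $\Sigma_M^*$. Let $\tau(q,w)$ be the probability that the $|w|$ labels following a visit to $q$ spell $w$. Let $P_{M,q}$ be the distribution on $\Sigma^\omega$ of the labels of a run from $q$, and write $P_M$ when $q$ is the start state.

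Define $q\sim q'$ by $P_{M,q}=P_{M,q'}$. Equivalently, $q$ and $q'$ have the same label and $\tau(q,w)=\tau(q',w)$ for all $w$. Since $\tau(q,\sigma w)=\tau(q,\sigma)\tau(q\sigma,w)$, equivalent states have equal next-symbol probabilities and equivalent $\sigma$-successors. The classes of reachable states therefore form a DLMC $M/{\sim}$, the bisimulation quotient. It generates $P_M$, and its states are pairwise inequivalent. For $u\in\Sigma_M^*$ we write $[u]$ for the state of $M/{\sim}$ to which $u$ leads.

### C. Probabilistic LTL

LTL formulas are built from *true* and the symbols of $\Sigma$ using $\neg$, $\wedge$, $\bigcirc$ and $\mathsf U$. An infinite string satisfies $\sigma$ if it begins with $\sigma$, and $\bigcirc\varphi$ if it satisfies $\varphi$ after its first symbol is deleted. The meaning of until is

$$\varphi\,\mathsf U\,\psi\;\equiv\;\bigvee_{j\ge0}\Big(\bigcirc^j\psi\wedge\bigwedge_{i<j}\bigcirc^i\varphi\Big).\tag{1}$$

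We abbreviate $\Diamond\psi=\mathit{true}\,\mathsf U\,\psi$ and $\Box\psi=\neg\Diamond\neg\psi$. The probability of the set of strings satisfying $\varphi$ is $P_M(\varphi)$.

## III. Learning

The data are strings $S_1,S_2,\dots$, where $S_i$ consists of the first $L_i$ labels of a run of $M$. All runs and lengths are independent. Except in Proposition 1, the lengths are geometric: for a fixed $0<p<1$,

$$P(L_i=k)=p(1-p)^{k-1}\qquad(k\ge1).\tag{2}$$

Among $S_1,\dots,S_n$, let $f(u)$ count the strings with prefix $u$, and $f(u,e)$ those equal to $u$. We suppress the dependence on $n$. The *prefix tree* $T$ has the nonempty strings $u$ with $f(u)>0$ as nodes, each labeled by its last symbol, and has edges $u\to u\sigma$. The empirical distribution of the continuations of a node is

$$P_{T,u}(w)=f(uw,e)/f(u).$$

Given $\alpha>0$, nodes $u,v$ are *compatible* if they have the same label and

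$$d_\infty(P_{T,u},P_{T,v})<I_\alpha(f(u))+I_\alpha(f(v)),\qquad I_\alpha(m)=\sqrt{6\alpha\log(m)/m}.\tag{3}$$

The algorithm maintains an automaton $A$ whose states are the blocks of a partition of the nodes of $T$. Labels, transitions and the start state are inherited from $T$. Some states are *red*. A state is *blue* if it is not red but is a successor of a red state. The *name* of a state is a shortest string leading to it in $A$. A name that is not a node of $T$ counts as compatible with nothing; this convention will play no role for large samples.

The operation *Merge*$(x,y)$ unites the states $x$ and $y$. Then, as long as some state has two distinct successors with the same label, it unites those successors. A union involving a red state is red.

**Algorithm 1** AALERGIA

1. Let $A$ be $T$, with singleton blocks, and color the root red.
2. While there is a blue state, choose one, say $y$.
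   - If the name of $y$ is compatible with the name of a red state, choose such a state $x$ and call *Merge*$(x,y)$.
   - Otherwise color $y$ red.
3. Return $A$, with the probability of the $\sigma$-transition from $x$ proportional to $\sum_{u\in x}f(u\sigma)$.

Each pass through the loop lowers the number of non-red states, so the loop ends. We write $A^n$ for the output on $S_1,\dots,S_n$.

This is the algorithm of [8], expressed in terms of partitions. There, *Merge* redirects the edge entering $y$ to $x$, folds the subtree at $y$ into the automaton, and adds up frequencies. This performs the unions above and produces the sums in step 3. Names and choices are resolved in [8] by taking the least string. We read that order as comparing lengths first, since otherwise a least name need not exist. Our proof allows any choices.

The pseudocode in [8] updates the blue set only after a merge, so that a newly red state would also stay blue. We use the standard rule [4], which its proof presumes and which the same authors spell out in [9].

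## IV. Convergence Analysis

The first theorem is the main result of [8], with $\alpha>0$ in place of $\alpha>1$ and with an explicit description of the output.

**Theorem 1:** Let $M$ be a DLMC, let the lengths satisfy (2), and let $\alpha>0$. With probability one, for all sufficiently large $n$,

$$\hat A^n=\widehat{M/{\sim}},$$

and the state of $A^n$ corresponding to $q$ is the block $\{u\in T:[u]=q\}$.

The consequence for model checking is Theorem 2 of [8], again for all $\alpha>0$.

**Theorem 2:** Let $M$ be a DLMC, let the lengths satisfy (2), and let $\alpha>0$. With probability one, $P_{A^n}(\varphi)\to P_M(\varphi)$ for every LTL formula $\varphi$.

The test (3) is sensitive to when observations end as well as to what the system does. Unless the stopping rule is memoryless, it can separate two visits to the same state merely because they occur at different times. For this reason (2) cannot be weakened to unboundedness.

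**Proposition 1:** Fix $\alpha>0$. In place of (2), assume only that the $L_i$ are i.i.d. positive integers with $P(L_i>k)>0$ for all $k$.

(i) If their distribution is not geometric, then for the one-state DLMC the conclusion of Theorem 1 fails with probability one.

(ii) There are such a distribution and a two-state DLMC for which the conclusion of Theorem 2 fails with probability one.

## V. Conclusion

For a DLMC observed for geometric lengths of time, the consistency of AALERGIA rests on two facts. Sampling errors are of smaller order than the test threshold, whatever the value of $\alpha>0$. And as long as the tests are right, the algorithm tests only strings of bounded length. The result is asymptotic and does not tell how to choose $\alpha$ for a given sample. We have not treated the separate statement in [8] on bounded properties of nondeterministic chains.

## Appendix A. Consistency: A Review

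Earlier arguments [2], [8], [11] share a plan that we also follow: show that the relevant tests are eventually right, and that right answers produce the target. In [8] this plan takes the following steps.

1. Angluin's bound [1] is cited. It places an empirical distribution within $I_\alpha(n)$ of its limit, eventually, when $\alpha>1$.
2. A further lemma transfers this bound to two possibly dependent samples of random sizes.
3. Three claims introduce "rich" prefix trees, show that a correct history determines the next test, and propagate almost sure correctness from one iteration to the next.

Lemma 1 below replaces the first step by a direct computation. The second step disappears because all counts are taken in the full sample of $n$ strings, and division by $f(u)$ comes afterwards. The third is replaced by a loop invariant, because a length bound confines all tests to a finite set known in advance. There is then no need to know which test is performed when.

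For LTL, [8] passes to a product with an $\omega$-automaton and uses the continuity of reachability probabilities. The resulting fact, our Lemma 2, is thus known. We prove it directly by induction on the formula. It is not needed for Theorem 1.

The individual devices have precedents. Treating state merging as a quotient of the prefix tree is standard in grammatical inference [4], [6]. Applying a maximal inequality along powers of two is familiar from the law of the iterated logarithm. Kontorovich and Painsky [7] use higher binomial moments to bound the sup-norm error on a countable alphabet. Our LTL induction is related to the operator-by-operator method of Courcoubetis and Yannakakis [3], which also uses states of probability zero that are determined by the graph alone. The link between topology and probability for temporal properties of finite systems is developed by Varacca and Völzer [12].

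## Appendix B. Proofs

Besides the Borel–Cantelli lemma and the strong law of large numbers, we use two textbook results [13, Chapter 14].

- *Doob's inequality.* If $Z_m$ are the partial sums of independent, bounded, centered variables and $t>0$, then $P(\max_{m\le n}|Z_m|\ge t)\le E[Z_n^4]/t^4$.
- *Lévy's zero–one law.* If an event $B$ is determined by random variables $q_0,q_1,\dots$, then $P(B\mid q_0,\dots,q_j)$ converges almost surely to the indicator of $B$.

Replacing $M$ by $M/{\sim}$ does not change the distribution of the data, so we assume $M=M/{\sim}$. For nonempty $u$, let $\mu(u)$ be the probability that $u$ is a prefix of $S_1$. Then $\sum_u\mu(u)=E[L_1]=1/p$, and $\mu(u)>0$ exactly when $u\in\Sigma_M^*$.

**Lemma 1:** With probability one, $\sup_{u\ne e}|f(u)-n\mu(u)|=o(\sqrt{n\log n})$.

*Proof:* The difference $Z_n(u)=f(u)-n\mu(u)$ is a sum of $n$ independent copies of a centered indicator $X$, with $E[X^4]\le E[X^2]\le\mu(u)\le1$. Hence

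$$E[Z_n(u)^4]=nE[X^4]+3n(n-1)E[X^2]^2\le3n^2\mu(u).$$

Apply Doob's inequality and sum over $u$:

$$P\Big(|Z_n(u)|\ge2^{k/2}k^{1/3}\text{ for some }u\text{ and some }n\le2^k\Big)\le\frac{3}{p}\,k^{-4/3}.$$

The bound is summable in $k$, so almost surely only finitely many of these events occur. Taking $k=\lceil\log_2n\rceil$ gives $\sup_u|Z_n(u)|=O(\sqrt n\,(\log n)^{1/3})$. ∎

*Proof of Theorem 1:* Fix an outcome for which the estimate of Lemma 1 holds and all $S_i$ lie in $\Sigma_M^*$. Let $N$ be the number of states of $M$, and let $K$ be the finite set of strings in $\Sigma_M^*$ of length at most $N+1$.

*Claim 1:* For all large $n$, every string in $K$ is a node of $T$, and $u,v\in K$ are compatible exactly when $[u]=[v]$.

*Proof of Claim 1:* Put $r_n=\sqrt{\log(n)/n}$ and fix $u\in K$. Since $f(u)/n\to\mu(u)>0$, the string $u$ is eventually a node, and $I_\alpha(f(u))/r_n$ tends to a positive constant.

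Put $D_q(w)=p(1-p)^{|w|}\tau(q,w)\le1$. By (2), $P(S_1=uw)=\mu(u)D_{[u]}(w)$. Apply Lemma 1 to each term of $f(uw,e)=f(uw)-\sum_\sigma f(uw\sigma)$, and then to $f(u)$. Uniformly in $w$, this gives

$$f(uw,e)=n\mu(u)D_{[u]}(w)+o(nr_n)=f(u)D_{[u]}(w)+o(nr_n).$$

Dividing by $f(u)$ and using the triangle inequality, we get for $u,v\in K$

$$d_\infty(P_{T,u},P_{T,v})=d_\infty(D_{[u]},D_{[v]})+o(r_n).$$

The threshold in (3) is asymptotic to a positive multiple of $r_n$. If $[u]=[v]$, the test therefore eventually accepts. If $[u]\ne[v]$, these states are inequivalent, so either their labels differ or $D_{[u]}\ne D_{[v]}$. As $r_n\to0$, the test eventually rejects. Since $K$ is finite, the claim follows.

Now fix $n$ as in Claim 1.

*Claim 2:* Throughout the loop:

(a) all strings in a state $x$ of $A$ lead to the same state $[x]$ of $M$;

(b) distinct red states $x$ have distinct images $[x]$.

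*Proof of Claim 2:* Both statements hold initially. Suppose they hold before a pass. By (a), the map $x\mapsto[x]$ preserves labels, transitions and the start state. Hence the name of $x$ leads to $[x]$ in $M$.

By (b), there are at most $N$ red states. Each one other than the start state is a successor of an earlier one, so the names of red and blue states have length at most $N+1$. These names thus lie in $K$, and the test on $x,y$ accepts exactly when $[x]=[y]$.

Coloring $y$ red therefore preserves (b). A merge begins by uniting two states with the same image. Every further union also joins states with the same image, because $M$ is deterministic: $[u]=[v]$ implies $[u\sigma]=[v\sigma]$. So a merge preserves (a). It changes no image, so it preserves (b) too. This proves the claim.

When the loop ends there is no blue state. All states are reachable, so all are red. By Claim 2 they are exactly the nonempty sets $\{u\in T:[u]=q\}$, and $x\mapsto[x]$ embeds $\hat A^n$ in $\hat M$. Every state and transition of $M$ lies on the path of a string in $K$, and these strings are nodes of $T$. The embedding is therefore an isomorphism. ∎

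*Remark:* The recursive implementation of (3) in [8] also rejects if, for some $w$, one of $f(uw)/f(u)$ and $f(vw)/f(v)$ is zero and the other exceeds the threshold. When $[u]=[v]$, Lemma 1 shows that both ratios equal $(1-p)^{|w|}\tau([u],w)+o(r_n)$, uniformly in $w$. So Claim 1, and with it both theorems, holds for that implementation as well.

We turn to LTL. Fix the graph of $M$, and let $\Theta$ be the set of transition matrices that are positive exactly on its edges. Write $P_{\theta,q}$ for the distribution of the infinite path from $q$ under $\theta\in\Theta$.

**Lemma 2:** For each state $q$ and LTL formula $\varphi$, the function $\theta\mapsto P_{\theta,q}(\varphi)$ is continuous on $\Theta$.

*Proof:* Identify a formula with the set of infinite paths of the graph whose labels satisfy it, and a set of states with the set of paths starting in it. A *cylinder* is the set of all infinite extensions of a finite path. Call a set *null* if it has probability zero under every $P_{\theta,q}$, and *observable* if it differs by a null set from a union of cylinders.

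Observable sets are closed under finite intersections and countable unions. They are closed under $\bigcirc$, which preserves unions of cylinders and, by the Markov property, null sets. By (1) they are closed under $\mathsf U$.

We show by induction that every formula and its negation are observable. Atomic formulas are clear, and $\neg\bigcirc\varphi\equiv\bigcirc\neg\varphi$. The closure properties then settle every case except

$$\neg(\varphi\,\mathsf U\,\psi)\equiv\big(\neg\psi\;\mathsf U\;(\neg\varphi\wedge\neg\psi)\big)\vee\Box\neg\psi.$$

Here it remains to treat $\Box\neg\psi$. Let $R=\{q:P_{\theta,q}(\Diamond\psi)=0\}$. This set does not depend on $\theta$, because $\Diamond\psi$ is observable and a cylinder starting at $q$ has positive $P_{\theta,q}$-probability for every $\theta$. We claim that $\Box\neg\psi$ differs by a null set from the observable set $\neg\psi\,\mathsf U\,R$.

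A path in $\neg\psi\,\mathsf U\,R$ but not in $\Box\neg\psi$ belongs to the null set $\bigcup_j\bigcirc^j(R\cap\Diamond\psi)$. Conversely, let $q_0q_1\dots$ be the random path under $P_{\theta,q}$. The Markov property gives

$$P_{\theta,q_j}(\Diamond\psi)\le P_{\theta,q}(\Diamond\psi\mid q_0,\dots,q_j).$$

By Lévy's law, the right side tends to zero on almost every path in $\Box\neg\psi$. The left side takes only finitely many values, so it is eventually zero. Such a path visits $R$ and hence lies in $\neg\psi\,\mathsf U\,R$. This completes the induction.

A union of cylinders is a countable disjoint union of cylinders. Thus $P_{\theta,q}(\varphi)$ is the sum of a fixed series of nonnegative monomials in $\theta$, and so is lower semicontinuous. The same holds for $P_{\theta,q}(\neg\varphi)=1-P_{\theta,q}(\varphi)$, and continuity follows. ∎

*Proof of Theorem 2:* By Theorem 1, almost surely and for large $n$, the chain $A^n$ has the graph of $M$, and its transition probabilities at $q$ are proportional to

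$$c_n(q,\sigma)=\sum_{u:[u]=q}f(u\sigma).$$

This is a sum of $n$ i.i.d. contributions, one from each observation, with mean

$$\sum_{u:[u]=q}\mu(u\sigma)=\tau(q,\sigma)\,(1-p)\sum_{u:[u]=q}\mu(u).$$

The last sum is positive, finite and independent of $\sigma$. By the strong law, the transition probabilities of $A^n$ converge almost surely to those of $M$. On this event Lemma 2 gives the conclusion for all formulas at once. ∎

The remaining proof concerns only the necessity of (2).

*Proof of Proposition 1:* (i) Let the single state have label $a$. By the strong law, almost surely, for every $k\ge0$,

$$P_{T,a}(a^k)\to P(L_1=k+1),\qquad P_{T,aa}(a^k)\to\frac{P(L_1=k+2)}{P(L_1\ge2)}.$$

If these limits agreed for all $k$, then $L_1$ would be geometric. So they differ for some $k$. The threshold tends to zero, and hence $aa$ is colored red for all large $n$. The first merge, if there is one, then joins some $a^j$ with $j\ge3$ to an earlier node. It leaves $j-1$ states, all red, and the loop ends. In either case the output has at least two states.

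(ii) Let $M$ produce $abab\dots$ with certainty. We choose positive tail probabilities $t_k=P(L_1\ge k)$ recursively, starting with $t_1=1$.

The values $t_1,\dots,t_k$ determine the distribution of the data truncated at length $k$. For these truncated data, $T$ is almost surely eventually a path $u_1,\dots,u_k$. If $u_iw=u_k$, then $P_{T,u_i}(w)\to t_k/t_i>0$, while $P_{T,u_j}(w)=0$ for $j>i$. So there is $n_k\ge k$ such that, with probability at least $1-2^{-k}$, the truncated sample of size $n_k$ has no two distinct compatible nodes.

Put $t_{k+1}=\min(t_k,2^{-k}/n_k)$. These values are positive and decrease to zero, so they define an unbounded length distribution. Truncation at $k$ changes one of the first $n_k$ strings with probability at most $2^{-k}$.

By Borel–Cantelli, almost surely no merge takes place on the sample of size $n_k$, for all large $k$. Then $A^{n_k}$ is a finite path whose last state has no outgoing counts, so step 3 does not define a Markov chain. Making that state absorbing does not help: the formula $\Box\Diamond a\wedge\Box\Diamond b$ then has probability $0$, against $1$ in $M$. ∎
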